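\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\vr}[1]{\mathbf{#1}}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}[proposition]{Remark}

\title{A Binomial Construction\\for Multi-Hop Retrieval with State Souping}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\textit{State souping} lets a state space model answer a query from a weighted sum of separately encoded chunks. Recently, Tong et al.\ proved that an $n$-layer linear attention model can follow $n$ key-value associations through such a sum, for any positive weights on the relevant chunks. Their construction makes each layer erase the previous hop from the residual stream. This takes a dedicated erasing mechanism, and an induction showing that the mechanism leaves the stored context intact. We prove the same result with neither. All of our layers store the same matrix $P$ and differ only in one scalar, and correctness reduces to the binomial expansion of $((I+P)-I)^{n-1}$. The architecture, width, depth, hypotheses, and final logits are unchanged. We also shorten their logarithmic-depth construction for ordered chains.
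\end{abstract}

\section{Introduction}
A question posed to a language model often depends on several documents at once: the first names an entity, the second links that entity to another, and so on. With a state space model (SSM), each document can be encoded ahead of time into a recurrent state, and the states can be added together when a question arrives. This is known as \textit{state souping} \citep{pioro2024,jafari2025}. Since no document sees another during encoding, all links between them must be followed at query time.

\citet{tong2026} prove that this is possible in a linear attention SSM. Their main theoretical result (Proposition~4 there, which contains their Proposition~2 as the case $n=1$) states that $n$ layers solve $n$-hop induction, under both souping and sequential encoding. The difficulty comes from the residual connection. A layer adds its lookup to the earlier ones, so stale answers pile up, and small soup weights or history decay can make them outweigh the correct answer. Tong et al.\ remove the stale answer at every layer, by writing its negative into the recurrent state and immediately reading it back.

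In this note, we show that nothing needs to be erased. If every layer stores the same transition matrix $P$, the stack evaluates a polynomial in $I+P$, and we are free to pick the polynomial that equals $P^n$. We contribute:
\begin{itemize}
  \item a short, self-contained proof of the multi-hop result at full strength, using one kind of layer and no analysis of the outputs at context positions (Proposition~\ref{prop:multi-hop}),
  \item a shorter proof of the ordered-chain construction in Remark~5 of \citet{tong2026}, in which all doubling layers are identical (Proposition~\ref{prop:ordered}), together with a precise form of that remark's informal claim about souping (Proposition~\ref{prop:no-compression}).
\end{itemize}

\section{Related work}
Sums of recurrent states were studied by \citet{pioro2024}, \citet{jafari2025}, and \citet{liu2025}. \citet{tong2026} add query-dependent weights, and the task, model, and statements considered here are theirs. Their Appendix~B.2 is the only earlier proof of the multi-hop result that we know. Our way of storing a pair, as an outer product of adjacent tokens, is their one-hop layer up to a relabeling of values. Related recall circuits for Mamba appear in \citet{huang2025} and \citet{koren2026}.

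Reading one memory several times is also an old idea. Memory networks add each readout to a running query \citep{sukhbaatar2015}, and fast weight memories feed each retrieved value back as a key \citep{schlag2021}. More recent constructions for function composition use other architectures, such as gated SSMs that stream the function tables in order \citep{zubic2026} or hybrid blocks with a shared key-value cache \citep{eitan2026}.

The closest precedent for our argument comes from graph neural networks. \citet{chen2020} show that reinjecting the input at every layer lets a graph convolutional network express polynomial filters, and \citet{guo2022} describe such a recursion as Horner's rule. Stacks of linear attention layers are likewise known to compute matrix polynomials \citep{li2025}. We borrow the Horner viewpoint. What we add is the observation that the query token's preserved embedding can serve as the reinjected input, and that binomial coefficients then cancel the residual connection exactly.

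Finally, the ordered-chain construction rests on pointer doubling, a standard tool of parallel computation that \citet{sanford2024} apply to multi-hop induction. The plan of doubling backward pointers and then writing the endpoints is due to \citet{tong2026}. We simplify only its implementation.

\section{Theory: composition without erasure} \label{sec:theory}
We first recall the setting of \citet{tong2026}, and then state and explain the results. As in that work, the claims concern expressivity, and arithmetic is exact. The proofs invoke no outside result beyond the binomial theorem.

\subsection{Task}
The vocabulary has $2N$ tokens: keys $k_1,\ldots,k_N$ and values $v_1,\ldots,v_N$. A context describes a partial function $f$ on $[N]=\{1,\ldots,N\}$. It contains the two-token pair $(k_a,v_{f(a)})$ once for each $a\in\operatorname{dom}(f)$, in any order, and it is followed by a query token $k_q$. In the \textit{$n$-hop induction} task, $f^n(q)$ is promised to exist and the correct answer is $v_{f^n(q)}$. The \textit{queried path} consists of the pairs with key indices $q,f(q),\ldots,f^{n-1}(q)$. These indices need not be distinct.

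\subsection{Model} \label{sec:model}
Tokens $z$ have orthonormal embeddings $\vr e(z)\in\R^d$, where $d\geq 2N$. After layer $\ell$, the residual stream at position $t$ holds the embedding $\vr e(z_t)$, which never changes, and a \textit{working vector} $\vr u_t^{(\ell)}\in\R^d$, which starts at $\vr u_t^{(0)}=\vr 0$. A width-two convolution supplies layer $\ell$ with
\[
  \vr x_t^{(\ell)}=\big[\vr e(z_{t-1});\ \vr u_{t-1}^{(\ell-1)};\ \vr e(z_t);\ \vr u_t^{(\ell-1)}\big]\in\R^{4d},
\]
where the first two blocks are zero at the first token of a pass. Given projections $W_k^{(\ell)},W_v^{(\ell)},W_q^{(\ell)}\in\R^{d\times 4d}$ and a decay $\alpha\in(0,1]$, the layer computes
\begin{align}
  H_t^{(\ell)}&=\alpha H_{t-1}^{(\ell)}+\big(W_k^{(\ell)}\vr x_t^{(\ell)}\big)\big(W_v^{(\ell)}\vr x_t^{(\ell)}\big)^\top, \label{eq:write}\\
  \vr u_t^{(\ell)}&=\vr u_t^{(\ell-1)}+\big(H_t^{(\ell)}\big)^\top W_q^{(\ell)}\vr x_t^{(\ell)}. \label{eq:read}
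\end{align}
We call the outer product in~\eqref{eq:write} the \textit{write} at position $t$. Let $T$ denote the query position. A model with $D$ layers and readout $U\in\R^{N\times d}$ predicts $v_a$, where $a$ is the argmax of the logits $U\vr u_T^{(D)}$.

Under \textit{sequential encoding}, the context and query form a single pass from zero states. Under \textit{souping}, the context is cut into chunks, and a separate pass over chunk $i$ from zero states ends in states $S_i^{(\ell)}$. The query is then a one-token pass from the states $\sum_i w_iS_i^{(\ell)}$, with the same soup weights $w_i$ in every layer.

\subsection{Multi-hop induction}
Our main purpose is to reprove the following result.

\begin{proposition}[{\citealp[Propositions~2 and~4]{tong2026}}] \label{prop:multi-hop}
For all $n\geq1$ and $d\geq2N$, a stack of $n$ one-hop layers solves every instance of $n$-hop induction under sequential encoding. It also does so under souping, provided that no chunk boundary splits a pair and all chunks meeting the queried path have positive weight. The projections and readout depend only on $n$ and the embeddings, and they work for every $\alpha\in(0,1]$.
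\end{proposition}

The complete proof is in Section~\ref{sec:proof_multi_hop}. Every layer stores the matrix $P$ that sends $\vr e(k_a)$ to a multiple $\gamma_a\vr e(k_{f(a)})$, where $\gamma_a$ accounts for the soup weight and the decay. Layer $\ell$ looks up the working vector plus $\beta_\ell$ copies of the query embedding $\vr e_q=\vr e(k_q)$, and the $\beta_\ell$ form a row of Pascal's triangle with alternating signs. For three hops, $(\beta_1,\beta_2,\beta_3)=(1,-2,1)$ and the working vector evolves as
\[
  \vr 0\ \longmapsto\ P\vr e_q\ \longmapsto\ (P^2-P)\vr e_q\ \longmapsto\ P^3\vr e_q .
\]
The shorter hops cancel by a polynomial identity, so the sizes of the $\gamma_a$ play no role.

To see what this saves, we compare with the original proof. Both proofs compute the state of a single one-hop layer. \citet{tong2026} then take three further steps.
\begin{enumerate}
  \item They design a second kind of layer, changing all three projections, so that a key token writes the negative of its working vector at a reserved address and reads that address.
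  \item Writes now depend on the outputs of earlier layers. They therefore show, layer by layer and separately for keys and values, that the working vector vanishes at every context position. This uses the uniqueness of keys.
  \item They check by orthogonality that the extra write and read at the query remove the old answer without disturbing the lookup. This uses the convention that a token reads after it writes.
\end{enumerate}
One binomial expansion replaces all three steps. Our writes involve only token embeddings, so all layers have the same state by definition. The working vectors at context positions are generally nonzero, but they never reach the query.

\begin{remark}
Amplifying the newest hop, in place of canceling the older ones, would prove only a weaker statement.
\end{remark}
Indeed, a fixed gain $\lambda>0$ in the later layers yields $(I+\lambda P)^{n-1}P\vr e_q$. On a two-hop path through distinct indices $q,a,b$, the logit at $a$ is $\gamma_q$ and the logit at $b$ is $\lambda\gamma_q\gamma_a$. The prediction is wrong once $\gamma_a<1/\lambda$, a case that Proposition~\ref{prop:multi-hop} must cover.

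\subsection{Ordered chains}
Sequential encoding needs fewer layers when the pairs arrive in a convenient order. In the \textit{ordered task}, there are distinct indices $a_{c,j}$ for $1\leq c\leq C$ and $0\leq j\leq n$. The context lists the $C$ chains one after another, with chain $c$ given by the pairs $(k_{a_{c,j-1}},v_{a_{c,j}})$ for $j=1,\ldots,n$ in that order. The query is the start $k_{a_{c,0}}$ of some chain.

\begin{proposition}[{\citealp[Remark~5]{tong2026}}] \label{prop:ordered}
Let $n=2^L$ and $\alpha=1$. There is a sequential model with $L+1$ layers that solves the ordered task, and whose last layer ends in the state
\[
  H_{\mathrm{end}}=\sum_{c=1}^C\vr e(k_{a_{c,0}})\,\vr e(v_{a_{c,n}})^\top .
\]
\end{proposition}

Section~\ref{sec:proof_ordered} gives the proof. The original construction has a special first layer, and its later layers erase working vectors through a second family of addresses. Here each key token $k_a$ makes the fixed write $-\vr e(k_a)\vr e(k_a)^\top$. These writes add up to $-I$ on the keys seen so far, which offsets the residual connection, and a single layer can be repeated $L$ times.

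Tong et al.\ also argue informally that separately encoded pairs cannot produce this summary. We record one precise version, which covers mean and softmax souping.

\begin{proposition} \label{prop:no-compression}
Let $n,C\geq2$. Suppose that each pair is its own chunk, and that $w_i=\sigma_i/Z$, where $\sigma_i$ depends only on pair $i$ and the query, and $Z>0$ is a common normalizer. Then no encoder makes the soup equal to a positive multiple of $H_{\mathrm{end}}$ on every ordered instance.
\end{proposition}
\begin{proof}
Take an instance with one chain from $a$ to $b$ and another from $a'$ to $b'$, and fix the query $k_a$. For $r,s\in\{0,1\}$, exchange $a$ and $a'$ in the context if $r=1$, and exchange $b$ and $b'$ if $s=1$. Let $M_{rs}=\sum_i\sigma_iS_i$ be the resulting soup before normalization. Since $n\geq2$, the two exchanges affect different pairs, so $M_{00}+M_{11}=M_{01}+M_{10}$. The chain from $a$ ends at $b$ exactly when $r=s$. The coefficient of $\vr e(k_a)\vr e(v_b)^\top$ would therefore be positive on the left and zero on the right.
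\end{proof}

\section{Discussion}
A soup of key-value pairs is a weighted transition matrix, and $n$-hop retrieval asks for its $n$th power. Residual layers that share this matrix compute polynomials in it, and the binomial theorem picks out the power we need.

The simpler proof does not give a numerically better network. Our coefficients depend on $n$ and grow exponentially with it, and the answer emerges from cancellation among terms that may be much larger. The network of \citet{tong2026} has bounded weights, ties all layers after the first, and exposes the $\ell$-hop answer at layer $\ell$. None of these properties is part of the proposition, which is posed in exact arithmetic, but they would matter in an implementation. It would be interesting to know how much precision is needed by any model whose writes depend only on token embeddings.

\appendix
\section{Constructions}
Abbreviate $\vr e_a=\vr e(k_a)$, and let $F=\sum_{a}\vr e_a\vr e(v_a)^\top$, so that $F\vr e(v_a)=\vr e_a$ and $F\vr e(k_a)=\vr 0$. The two constructions below are independent of each other.

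\subsection{Multi-hop retrieval by the binomial theorem} \label{sec:proof_multi_hop}
\begin{proof}[Proof of Proposition~\ref{prop:multi-hop}]
Let row $a$ of $U$ be $\vr e_a^\top$. In layer $\ell=1,\ldots,n$, take
\[
  W_k^{(\ell)}=[I\ \ 0\ \ 0\ \ 0],\quad
  W_v^{(\ell)}=[0\ \ 0\ \ F\ \ 0],\quad
  W_q^{(\ell)}=[0\ \ 0\ \ \beta_\ell I\ \ I],\quad
  \beta_\ell=(-1)^{\ell-1}\binom{n-1}{\ell-1}.
\]
In every layer, the write is $\vr e(z_{t-1})(F\vr e(z_t))^\top$. This is zero at key tokens, including the query, and is $\vr e_a\vr e_{f(a)}^\top$ at the value token of the pair $(k_a,v_{f(a)})$. Hence, for every $\ell$,
\[
  \big(H_T^{(\ell)}\big)^\top=P:=\sum_{a\in\operatorname{dom}(f)}\gamma_a\,\vr e_{f(a)}\vr e_a^\top ,
\]
where $\gamma_a$ is a power of $\alpha$, multiplied under souping by the weight of the pair's chunk. In particular, $\gamma_a>0$ along the queried path.

At the query, \eqref{eq:read} reads $\vr u_T^{(\ell)}=(I+P)\vr u_T^{(\ell-1)}+\beta_\ell P\vr e_q$. Unrolling from $\vr u_T^{(0)}=\vr 0$ and applying the binomial theorem,
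\[
  \vr u_T^{(n)}=\sum_{\ell=1}^n\beta_\ell(I+P)^{n-\ell}P\vr e_q
  =\big((I+P)-I\big)^{n-1}P\vr e_q
  =P^n\vr e_q
  =\Bigg(\prod_{j=0}^{n-1}\gamma_{f^j(q)}\Bigg)\vr e_{f^n(q)} .
\]
The logit at $f^n(q)$ is positive and all other logits are zero.
\end{proof}

\subsection{Ordered chains with identical doubling layers} \label{sec:proof_ordered}
\begin{proof}[Proof of Proposition~\ref{prop:ordered}]
Let $A=\sum_a\vr e_a\vr e_a^\top$, and call $\vr p_t^{(\ell)}=A\vr e(z_{t-1})+\vr u_t^{(\ell)}$ the \textit{pointer} at position $t$. In each of the first $L$ layers, take
\[
  W_k=[0\ \ 0\ \ A{+}F\ \ 0],\qquad
  W_v=[A\ \ 0\ \ {-A}\ \ I],\qquad
  W_q=[A\ \ 0\ \ 0\ \ I].
\]
Then \eqref{eq:read} becomes $\vr p_t^{(\ell)}=\big(I+H_t^{(\ell)}\big)^\top\vr p_t^{(\ell-1)}$, so a zero pointer stays zero. No key token directly follows a key token, so all key tokens, including the query, have zero pointer and zero working vector throughout these layers. Thus $k_a$ writes $-\vr e_a\vr e_a^\top$, while $v_a$ with incoming pointer $\vr p$ writes $\vr e_a\vr p^\top$.

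Fix a chain $a_0,\ldots,a_n$. Put $\vr g_j=\vr e_{a_j}$ for $0\leq j\leq n$, and $\vr g_j=\vr 0$ for $j<0$. We show by induction that after $\ell\leq L$ layers the pointer at $v_{a_j}$ is $\vr g_{j-2^\ell}$. For $\ell=0$, this holds because $v_{a_j}$ follows $k_{a_{j-1}}$. Suppose it holds for some $\ell<L$, and let $i=j-2^\ell$. If $i<0$, the pointer stays zero, as required. Otherwise $0\leq i<j$, and the tokens up to $v_{a_j}$ that write at address $\vr g_i$ are $k_{a_i}$, with value $-\vr g_i$, and $v_{a_i}$, with value $\vr g_{i-2^\ell}$. (For $i=0$, the second token is absent and $\vr g_{i-2^\ell}=\vr 0$.) The new pointer is therefore
\[
  \vr g_i-\vr g_i+\vr g_{i-2^\ell}=\vr g_{j-2^{\ell+1}} .
\]

Since $n=2^L$, the only nonzero pointers after $L$ layers sit at the tokens $v_{a_{c,n}}$, and they equal $\vr e_{a_{c,0}}$. In layer $L+1$, take $W_k=[A\ \ 0\ \ 0\ \ I]$ and $W_v=W_q=[0\ \ 0\ \ I\ \ 0]$. The writes are $\vr p_t^{(L)}\vr e(z_t)^\top$, and they sum to $H_{\mathrm{end}}$. The query $k_{a_{c,0}}$ enters this layer with zero working vector and leaves with $H_{\mathrm{end}}^\top\vr e_{a_{c,0}}=\vr e(v_{a_{c,n}})$. The readout whose row $a$ is $\vr e(v_a)^\top$ returns the end of the chain.
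\end{proof}

\end{document}
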